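\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\semi}{\mathrm{sc}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Large-eigenvalue effective action and weak-coupling spectrum
of scalar field on the fuzzy sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quartic scalar field on the fuzzy sphere is analyzed at large $N$ with the kinetic term
kept exactly. We prove that when a compactly supported eigenvalue density in $L^3$, of any
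shape, is dilated to large width, the effective action of the kinetic term cancels the
Vandermonde repulsion up to a constant. The error is exponentially small for free convolutions
with a wide semicircle. We then find the rescaled eigenvalue distribution of the interacting
theory in the limit where the coupling $g$ and the mass parameter $r\le0$ tend to zero with $Ng$
bounded below. This limiting distribution is symmetric. It splits into two cuts at
$r\sim-3g\ln(1/g)$, and not at the value $r\sim-\frac52\sqrt g$ given by the second-moment
approximation. Finally, for every fixed $r$ and $g>0$, we prove that the large-$N$ eigenvalue
distribution is never confined to one side of the origin.
\end{abstract}

\section{Introduction and conclusions}

On the fuzzy sphere \cite{Mad} a field is a finite matrix and the cutoff respects rotations.
This makes it a natural place to ask nonperturbative questions about noncommutative field theory.
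A real scalar with quartic interaction is a hermitian $N\times N$ matrix $M$ with probability
weight proportional to $e^{-N^2S(M)}dM$, where
\begin{equation}\label{model}
S(M)=\tr\Big(\frac12MK(M)+\frac r2M^2+\frac g4M^4\Big),\qquad
K=\frac1{N^2}\sum_{a=1}^3[L_a,[L_a,\,\cdot\,]] .
\end{equation}
Here $\tr=N^{-1}\Tr$, the $L_a$ are the $SU(2)$ generators of spin $j=(N-1)/2$, and $r,g$ are the
rescaled parameters of \cite{Pol}.

The difficulty of the model is that the kinetic term depends on the eigenvectors of $M$.
Integrating them out leaves an effective action for the diagonal matrix of eigenvalues $\Lambda$,
\begin{equation}\label{Seff}
S_N(\Lambda)=-\frac1{N^2}\ln\int dU\,
\exp\Big(-\frac{N^2}2\tr\big[U\Lambda U^\dagger K(U\Lambda U^\dagger)\big]\Big).
\end{equation}
Its expansion for small eigenvalues was started in \cite{OS} and carried to eighth order in
\cite{Sae}. Starting from the semicircle law of the free theory \cite{Ste,NPT}, Polychronakos
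\cite{Pol} obtained a closed expression in the variance $t$ of the eigenvalues,
\begin{equation}\label{F}
S_N\simeq\tfrac12F(t),\qquad F(t)=\ln\frac t{1-e^{-t}},
\end{equation}
valid near a semicircle. With this action the eigenvalue distribution splits in two on the line
\begin{equation}\label{old}
r=-\frac52\sqrt g+\frac1{e^{2/\sqrt g}-1}.
\end{equation}
He also anticipated a second transition, and left open whether it would put all the eigenvalues
in one well of the potential or fill the two wells unequally.

The approximation \eqref{F} has since been solved in detail \cite{Tek,ST1}. It has an asymmetric
one-cut phase, identified with uniform order, and a triple point at small coupling.
In \cite{ST2} it was supplemented by a logarithm of the fourth moment, put in by hand to model
the unknown behavior at large eigenvalues. Simulations also find three phases \cite{GMO,KO},
but place the triple point at a value of $|r|$ several times smaller than predicted \cite{KO}.

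In this paper we treat the regime of large eigenvalues and weak coupling without truncating
the action. There are three results.

The first extends \eqref{F} to distributions of arbitrary shape. Put
\begin{equation}\label{Sigma}
\Sigma(\rho)=\iint\ln|x-y|\,d\rho(x)\,d\rho(y),\qquad h(s)=-\tfrac12\ln(1-e^{-s}),
\end{equation}
so that $-\Sigma$ is the Vandermonde term of the action. Let $\semi_s$ be the centered
semicircle law of variance $s$. The free convolution $\nu\boxplus\semi_s$ is the limiting spectrum
of a matrix with spectrum $\nu$ plus a matrix of variance $s$ from the Gaussian unitary ensemble
(GUE). Theorem~\ref{thm1} shows that, for every compactly supported $\nu$, the effective action at
$\rho=\nu\boxplus\semi_s$ obeys
\[
h(t)-o(1)\le S_N-\Sigma(\rho)-\tfrac14\le h(s)+o(1)\qquad(N\to\infty).
\]
For a semicircle the two bounds coincide and give \eqref{F}. For large $s$ they fix the action
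up to $O(e^{-s})$, however far $\rho$ is from a semicircle. The formula $\Sigma+\frac14$ also holds,
with error $O(a^{-1}\ln a)$, for any compactly supported density in $L^3$ dilated by a large factor $a$.

The second result, Theorem~\ref{thm2}, solves the model near the origin of the $(r,g)$ plane.
Let $N\to\infty$ and $g\to0$ with $Ng$ bounded below, and put $r=-\alpha g\ln(1/g)$ with $\alpha\ge0$.
Then the eigenvalue distribution of $M/\sqrt{\ln(1/g)}$ converges to
\begin{equation}\label{rhoalpha}
\rho_\alpha=\tfrac12(\delta_a+\delta_{-a})\boxplus\semi_1,\qquad a^2=\max(\alpha-2,0).
\end{equation}
This law splits in two at $\alpha=3$. The weak-coupling critical line, defined by this splitting,
is therefore $r\sim-3g\ln(1/g)$, and \eqref{old} fails as $g\to0$. Moreover the order parameter
$(\tr M)^2/\tr M^2$ tends to zero along every approach to the origin with $r\le0$ and $Ng$ bounded
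below. This includes the scaling used in the simulations.

The third result, Theorem~\ref{thm3}, holds for every fixed $r$ and $g>0$. Any large-$N$ limit of
the eigenvalue distribution has positive mass on both sides of the origin. This excludes the
first of the two patterns of symmetry breaking considered in \cite{Pol}.

Three things are not proved. We do not show that $S_N$ converges for every distribution: our
bounds apply to its upper and lower limits. The critical line concerns the rescaled limit
$\rho_\alpha$, and we do not establish an exact gap or a singularity of the free energy at fixed
$g>0$. Nor do we exclude unequal filling of the two wells at fixed $r$ and $g$.

Section 2 collects estimates on the free field and derives the bounds on the effective action.
Section 3 bounds the free energy of the interacting theory from both sides, deduces the
eigenvalue distribution, compares it with simulations, and ends with the one-well phase.

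\section{The effective action for large eigenvalues}

\subsection{The free field}

We write $\ip AB=\tr A^\dagger B$, with norm $\|A\|$, and $\|A\|_\op$ for the operator norm.
The trace of a linear map on the $N^2$-dimensional space of matrices is denoted $\Sp$.
The eigenvalue distribution of $M$ is $\rho_M$, and $W_2$ is the quadratic Wasserstein distance.
The Hoffman--Wielandt inequality states that $W_2(\rho_A,\rho_B)\le\|A-B\|$, the left side being
computed by pairing the ordered eigenvalues. We normalize $dM$ so that the GUE measure
$e^{-N^2\|M\|^2/2}dM$ has mass one. Unless stated otherwise, $C$ denotes absolute constants.

For $z>0$ let $G_z=(K+z)^{-1}$, and let $Y$ be the free field of mass squared $z$, with law
\begin{equation}\label{gamma}
d\gamma_z(Y)=\det(K+z)^{1/2}\,e^{-\frac{N^2}2\ip Y{(K+z)Y}}\,dY .
\end{equation}
Its variance is $t_z=\E\|Y\|^2=N^{-2}\Sp G_z$. We always assume
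$\epsilon:=1/(N\sqrt z)\le\frac12$.

The eigenvalues of $K$ are $k_\ell=\ell(\ell+1)/N^2<1$ for $0\le\ell<N$, with multiplicity $2\ell+1$.
The interval $[\ell^2/N^2,(\ell+1)^2/N^2]$ has length $(2\ell+1)/N^2$, and each $k$ in it satisfies
$|k-k_\ell|\le\sqrt k/N+N^{-2}\le\epsilon(k+z)$. Comparing sums with integrals over $0\le k\le1$ gives
\begin{equation}\label{sums}
\frac{\ln(1+1/z)}{1+\epsilon}\le t_z\le\frac{\ln(1+1/z)}{1-\epsilon},\qquad
\frac1{N^2}\Sp G_z^2\le\frac4z .
\end{equation}

The central object is the map $\Pi(H)=\E\,YHY$. It is the nonplanar tadpole responsible for
UV-IR mixing, studied on the fuzzy sphere in \cite{CMS,StT}. We need some of its properties at
finite $N$. Since $K$ is a multiple of the Casimir of the conjugation action, $e^{-sK}$ is the
average of $H\mapsto uHu^\dagger$ over a heat kernel on $SU(2)$, with $u$ in the spin $j$
representation. Integrating against $e^{-sz}ds$ gives a positive measure $\mu$ of mass $1/z$,
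invariant under inversion, such that
\begin{equation}\label{mu}
G_z(H)=\int uHu^\dagger\,d\mu(u),\qquad \Pi(H)=\int u\,\ip uH\,d\mu(u).
\end{equation}
The second formula follows from the first. Indeed, for an orthonormal hermitian basis $T_i$ we have
$\Pi(H)=N^{-2}\sum_iT_iHG_z(T_i)$ and $N^{-2}\sum_iT_iHT_i=\tr H$.

By \eqref{mu}, $\Pi$ is self-adjoint and nonnegative. By its definition it preserves positive
matrices, and $\Pi(1)=t_z$ by Schur's lemma. Thus for hermitian $H$
\begin{equation}\label{Pi}
\|\Pi H\|_\op\le t_z\|H\|_\op,\qquad 0\le\Pi\le t_z,\qquad \ip H{\Pi H}\ge t_z(\tr H)^2 .
\end{equation}
The second bound follows by applying the first to eigenvectors, and the third holds because $1$ is a
unit eigenvector.

Although $t_z$ diverges as $z\to0$, traces of powers of $\Pi$ carry no logarithms:
\begin{equation}\label{Schatten}
\Sp\Pi^p\le(4p)^p/z\qquad(p\ge1).
\end{equation}
To see this, write $G_z=\int_z^\infty G_y^2\,dy$ and correspondingly $\Pi=\int_z^\infty\Pi'_y\,dy$.
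Since $G_y^2=\int_0^\infty se^{-s(K+y)}ds$, the preceding argument applies to $\Pi'_y$, with a measure of
mass $y^{-2}$. Hence $\Sp\Pi'_y=y^{-2}$, and $0\le\Pi'_y\le4/y$ by \eqref{sums}.
The Schatten $p$-norm of $\Pi'_y$ is then at most $4y^{-1-1/p}$, and integration over $y$ gives
\eqref{Schatten}.

\subsection{The free field in a background}\label{background}

We next find the spectrum of a free field added to a background which $\Pi$ cannot distinguish
from a homogeneous one. The argument is the standard resolvent method \cite{Pas}.

Let $N\to\infty$, with $z$ allowed to depend on $N$ and $Nzt_z\to\infty$. Put
$\hat Y=Y/\sqrt{t_z}$ and $\hat\Pi=\Pi/t_z$. Let $A$ be a random hermitian matrix independent of $Y$,
with uniformly bounded operator norm and with $\rho_A\to\nu$ weakly in probability. Suppose
that, whenever $\operatorname{Im}\omega\ge2$,
\begin{equation}\label{homog}
\ip H{\hat\Pi H}\to0\ \text{ in probability, for }\ H=(\omega-A)^{-1}-\tr(\omega-A)^{-1}.
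\end{equation}
We claim that then
\begin{equation}\label{free}
W_2\big(\rho_{A+\hat Y},\,\nu\boxplus\semi_1\big)\to0\quad\text{in probability.}
\end{equation}

Fix $w$ with $\operatorname{Im}w\ge2$, and let $Q=(w-A-\hat Y)^{-1}$ and $\bar Q=\E_YQ$.
Gaussian integration by parts gives $(w-A)\bar Q=1+\E_Y[\hat\Pi(Q)Q]$.
For unitary $u$ the gradient of $\ip uQ$ with respect to $\hat Y$ has norm $\|Qu^\dagger Q\|\le1$.
The Gaussian Poincar\'e inequality therefore gives $\Var_Y\ip uQ\le1/(N^2zt_z)$.
By $\hat\Pi^2\le\hat\Pi$ and \eqref{mu},
\[
\E_Y\|\hat\Pi(Q-\bar Q)\|^2\le\frac1{t_z}\int\Var_Y\ip uQ\,d\mu(u)\le\frac1{(Nzt_z)^2}\to0 .
\]
Thus $(w-A)\bar Q=1+\hat\Pi(\bar Q)\bar Q+o(1)$, where errors are measured in $\|\cdot\|$ and in
probability.

The Cauchy transform $m$ of $\nu\boxplus\semi_1$ at $w$ satisfies $m=\int(\omega-x)^{-1}d\nu(x)$ with
$\omega=w-m$ \cite{Pas}, and $\operatorname{Im}\omega\ge2$. For $Q_0=(\omega-A)^{-1}$, our assumptions give
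$\hat\Pi(Q_0)=m+o(1)$. Consequently
\[
\bar Q-Q_0=Q_0\,\hat\Pi(\bar Q-Q_0)\,\bar Q+o(1).
\]
The first term on the right has norm at most $\frac14\|\bar Q-Q_0\|$, so $\bar Q-Q_0=o(1)$.
Together with the variance bound for $u=1$, this shows $\tr Q\to m$, which gives weak convergence.
Fourth moments are bounded, since $\E\tr\hat Y^4=2+\E\ip{\hat Y}{\hat\Pi\hat Y}\le3$.
This proves \eqref{free}.

\subsection{Bounds on the effective action}

Let $\rho$ be compactly supported, with variance $t$ and $\Sigma(\rho)>-\infty$. Choose $\Lambda_N$ with
$W_2(\rho_{\Lambda_N},\rho)\to0$, and let $S^-(\rho)$ and $S^+(\rho)$ be the lower and upper limits of
$S_N(\Lambda_N)$. They do not depend on this choice, because $0\le K\le1$ implies
\begin{equation}\label{lip}
|S_N(\Lambda)-S_N(\Lambda')|\le\tfrac12\|\Lambda-\Lambda'\|\,(\|\Lambda\|+\|\Lambda'\|).
\end{equation}

Let $\cU=\{M:W_2(\rho_M,\rho)<\delta\}$. In this subsection $o(1)$ refers to $N\to\infty$ followed by
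$\delta\to0$. We use the known volume formula
$N^{-2}\ln\int_\cU dM=\Sigma(\rho)+\frac34+o(1)$ \cite{Voi,BG}.
As $\cU$ is invariant under conjugation, \eqref{Seff} and \eqref{lip} turn it into
\begin{equation}\label{vol}
\frac1{N^2}\ln\int_\cU e^{-\frac{N^2}2\ip M{KM}}dM=\Sigma(\rho)+\frac34-S_N(\Lambda_N)+o(1).
\end{equation}
For $s>0$ take $z=1/(e^s-1)$. Then $t_z\to s$ and
$\frac12\int_0^1\ln(k+z)\,dk=h(s)+\frac12(zs-1)$. Wherever $\|Y\|^2=s+o(1)$, the density \eqref{gamma} is
therefore
\begin{equation}\label{dens}
\exp N^2\Big(h(s)-\frac12-\frac12\ip Y{KY}+o(1)\Big).
\end{equation}

For the lower bound we may assume that $\rho$ is centered, since $K(1)=0$. Take $s=t$.
Then \eqref{dens} holds on $\cU$, and $\gamma_z(\cU)\le1$ together with \eqref{vol} gives
\begin{equation}\label{lower}
S^-(\rho)\ge\Sigma(\rho)+\tfrac14+h(t).
\end{equation}

For the upper bound suppose that $\rho=\nu\boxplus\semi_s$ with $\nu$ compactly supported.
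We produce $\nu$ by a background that costs no kinetic energy. Divide the ordered eigenbasis of
$L_3$ into $O(\sqrt N)$ consecutive blocks of length $O(\sqrt N)$. Let $A=\operatorname{diag}(a_1,\dots,a_N)$
be constant on each block, the values on different blocks being independent with law $\nu$. Then
\[
\ip A{KA}=\frac1{N^3}\sum_{k=1}^{N-1}k(N-k)(a_{k+1}-a_k)^2=O(N^{-1/2}).
\]
By independence, for $|f|\le1$ and uniformly over unitary $u$,
\[
\E\,\Big|\Big\langle u,\,f(A)-\int f\,d\nu\Big\rangle\Big|^2=O(N^{-1/2}).
\]
The case $u=1$ shows that $\rho_A\to\nu$. Integration against $\mu$ then shows that $A/\sqrt{t_z}$
satisfies \eqref{homog}. By \eqref{free}, applied with and without the background, the event that
$M=A+Y$ lies in $\cU$ and $|\|Y\|^2-s|<\delta$ has probability tending to one.
Fix a value of $A$ for which its conditional probability is at least $\frac12$. On this event
$\ip Y{KY}=\ip M{KM}+o(1)$. Changing variables from $Y$ to $M$ and using \eqref{dens} and \eqref{vol}, we get
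\[
\tfrac12\le\exp N^2\big(h(s)+\Sigma(\rho)+\tfrac14-S_N(\Lambda_N)+o(1)\big),
\]
that is,
\begin{equation}\label{upper}
S^+(\nu\boxplus\semi_s)\le\Sigma(\nu\boxplus\semi_s)+\tfrac14+h(s).
\end{equation}

Finally, let $\rho$ be a compactly supported density with finite free Fisher information
$\Phi=\frac{4\pi^2}3\int\rho^3dx$, and put $\rho_s=\rho\boxplus\semi_s$. Along this flow the Fisher information
decreases, $\Sigma$ increases at the rate $\frac12\Phi(\rho_s)$, and the speed in $W_2$ is at most
$\frac12\Phi(\rho_s)^{1/2}$ \cite{Voi,BV}. Hence
\[
\Sigma(\rho_s)\le\Sigma(\rho)+\tfrac12s\Phi,\qquad W_2(\rho,\rho_s)\le d:=\tfrac12s\sqrt\Phi .
\]
The inequality $\ip M{KM}\le(1+d)\ip{M'}{KM'}+(1+d^{-1})\|M-M'\|^2$ gives
\[
S_N(\Lambda)\le S_N(\sqrt{1+d}\,\Lambda')+\tfrac12(1+d^{-1})\|\Lambda-\Lambda'\|^2 .
\]
Let $\Lambda$ and $\Lambda'$ be ordered and approximate $\rho$ and $\rho_s$. The dilation of $\rho_s$ by
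$\sqrt{1+d}$ is a free convolution with $\semi_{(1+d)s}$, so \eqref{upper} applies to it.
As $h$ is decreasing, we obtain
\[
S^+(\rho)\le\Sigma(\rho)+\tfrac14+\tfrac12s\Phi+h(s)+d+\tfrac12d^2 .
\]
For $\Phi\le\frac12$ we choose $s=\ln(1/\Phi)$, which makes $h(s)\le\Phi$. We have proved the following.

\begin{theorem}\label{thm1}
Let $\rho$ be a compactly supported probability measure with variance $t$ and $\Sigma(\rho)>-\infty$.
\begin{itemize}
\item[(a)] $S^-(\rho)\ge\Sigma(\rho)+\frac14+h(t)$.
\item[(b)] If $\rho=\nu\boxplus\semi_s$ with $\nu$ compactly supported and $s>0$, then
$S^+(\rho)\le\Sigma(\rho)+\frac14+h(s)$.
\item[(c)] If $\rho$ has a density with $\Phi=\frac{4\pi^2}3\int\rho^3dx\le\frac12$, then
$S^+(\rho)\le\Sigma(\rho)+\frac14+C\sqrt\Phi\,\ln(1/\Phi)$.
\end{itemize}
\end{theorem}

\subsection{Comparison with the second-moment action}

Since $\Sigma(\semi_t)=\frac12\ln t-\frac14$, parts (a) and (b) give $S^\pm(\semi_t)=\frac12F(t)$ for all
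$t>0$, in agreement with \cite{Pol}.

Now let $\rho$ be any compactly supported density in $L^3$, and let $\rho^{(a)}$ be its dilation by $a$.
Dilation divides $\Phi$ by $a^2$, so parts (a) and (c) give, as $a\to\infty$,
\begin{equation}
S^\pm(\rho^{(a)})=\ln a+\Sigma(\rho)+\frac14+O\Big(\frac{\ln a}a\Big).
\end{equation}
The remainder omitted in \eqref{F} thus has the exact limit
\begin{equation}
S^\pm(\rho^{(a)})-\tfrac12F(a^2t)\longrightarrow\Sigma(\rho)-\Sigma(\semi_t).
\end{equation}
This is strictly negative unless $\rho$ is a semicircle, because semicircles are the only maximizers
of $\Sigma$ at given variance. For wide distributions, $F$ cancels only the dependence of the Vandermonde
term on the width, while the true action also cancels its dependence on the shape. The approximation
\eqref{F} therefore keeps a repulsion that is absent from the model, and the weak-coupling
distribution has to be found by other means.

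\section{Weak coupling and phase transitions}

\subsection{Scaling and the energy of a background}\label{scaling}

Until the end of section \ref{lowerbound} we assume only that $r$ is real, $0<g\le1/e$ and $N^2g\ge4$.
Define
\begin{equation}\label{param}
\tau=\ln\frac1g,\qquad\lambda=\tau+\frac{|r|}g,\qquad z=\kappa g\lambda,\qquad
b=1-\frac rg-2t_z,\qquad v=\sqrt{\max(b,0)},
\end{equation}
where $\kappa\ge64$ is an absolute constant to be fixed below. From now on $t=t_z$, and $Y$ and $\Pi$
refer to this $z$. By \eqref{sums},
\begin{equation}\label{sizes}
t\le2\tau\le2\lambda,\qquad|b|\le5\lambda,\qquad v^2\le\lambda,\qquad|r-g|\le g\lambda .
\end{equation}

To regulate the zero mode we move a small mass term into the Gaussian measure. The law of $M$ is
\[
Z^{-1}e^{-N^2\tr V(M)}\,d\gamma_g(M),\qquad V(x)=\tfrac12(r-g)x^2+\tfrac14gx^4 .
\]
By the Gibbs variational principle, the free energy $f=-N^{-2}\ln Z$ is
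\begin{equation}\label{Gibbs}
f=\min_{\mathbb P}\big\{\E_{\mathbb P}\tr V+N^{-2}\Ent(\mathbb P|\gamma_g)\big\},
\end{equation}
where $\Ent$ is the relative entropy. For a fixed hermitian $A$, Wick's theorem gives
$\E_Y\tr(A+Y)^4=\tr A^4+4t\|A\|^2+2\ip A{\Pi A}+\E\tr Y^4$. Hence, with $f_0$ independent of $A$,
\begin{equation}\label{energy}
\begin{split}
\E_Y\tr V(A+Y)&=f_0+g\,\cE(A),\\
\cE(A)&=\tfrac14\|A^2-v^2\|^2+\tfrac12(v^2-b)\|A\|^2+\tfrac12\ip A{\Pi A}.
\end{split}
\end{equation}
All three terms of $\cE$ are nonnegative. The first puts the eigenvalues of $A$ at $\pm v$, and the
last penalizes a uniform sign. The nonplanar tadpole plays the same role in the argument for stripes
of Gubser and Sondhi \cite{GS}.

We shall show that the interacting field is close to a free field in a background of small
energy. Precisely, it can be realized as
\begin{equation}\label{structure}
M=A+Y+X,\qquad\E\big[\cE(A)+\lambda\|X\|^2\big]\le C\lambda\Big(1+\frac1{Ng}\Big),
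\end{equation}
where $Y$ has law $\gamma_z$ and is independent of $A$, and $\|A\|_\op^2\le10\lambda$.
This will follow from an upper and a lower bound on $f$.

\subsection{Upper bound on the free energy}

We need a background with eigenvalues $\pm1$ whose signs are finely mixed at little kinetic cost.
We construct a random hermitian $\sigma$ with
\begin{equation}\label{sigma}
\sigma^2=1,\qquad\E\ip\sigma{K\sigma}\le\frac2N,\qquad
\E|\ip u\sigma|^2\le\frac3N\quad\text{for all unitary }u .
\end{equation}
It is built from a projector onto a span of coherent states, like the multi-solitons of \cite{GHS}.
The positions are drawn by the sequential rule for determinantal processes \cite{HKPV}.

For a unit vector $n$, let $|n\rangle$ be the highest weight state of $n\cdot L$ and
$P_n=|n\rangle\langle n|$. With $dn$ the uniform probability measure on the sphere,
\begin{equation}\label{coherent}
N\int P_n\,dn=1,\qquad N\int n_aP_n\,dn=\frac{L_a}{j+1}.
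\end{equation}
Both identities follow from covariance under rotations, the constants being fixed by taking traces
against $1$ and $L_a$. For a projector $P$, with complement $P^\perp$, put
\[
e(P)=N^3\ip P{KP}=2j(j+1)\Tr P-2\sum_a\Tr PL_aPL_a=e(P^\perp).
\]
Given $P$ of rank $k<N$, draw $n$ with density $N\langle n|P^\perp|n\rangle/(N-k)$. Let $p$ be the
projector onto $P^\perp|n\rangle$, and put $y_a=\Tr pL_a$. By \eqref{coherent},
\[
\E\,p=\frac{P^\perp}{N-k},\qquad\E\,n\cdot y=j-\frac{e(P)}{2(j+1)(N-k)} .
\]
Since $|y-jn|^2\ge0$, we have $e(p)=2j(j+1)-2|y|^2\le2j+4j(j-n\cdot y)$. The cross term
$2N^3\ip p{KP}$ has mean $-2e(P)/(N-k)$. Therefore
\[
\E\,e(P+p)\le e(P)-\frac{2e(P)}{N-k}+2j+\frac{2j}{j+1}\,\frac{e(P)}{N-k}\le e(P)+N .
\]
Start from $P=0$, repeat this step $\lfloor N/2\rfloor$ times, and put $\sigma=1-2P$.
Then $\E\,e(P)\le N^2/2$, which is the kinetic bound in \eqref{sigma}.

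For the last bound let $q_k=\Tr u^\dagger(P-k/N)$ after $k$ steps. Given the first $k$ steps, $q_{k+1}$
has mean $(1-\frac1{N-k})q_k$ and variance at most one. Thus $\E q_k=0$ and $\E|q_k|^2\le k$.
At the final step $\ip u\sigma=(1-2k/N)\tr u^\dagger-2q_k/N$, whose mean square is at most
$N^{-2}+2/N$. This proves \eqref{sigma}.

Now use the law of $v\sigma+Y$, with $\sigma$ fixed, as a trial measure in \eqref{Gibbs}.
Its relative entropy divided by $N^2$ is
\[
\frac{v^2}2\ip\sigma{(K+g)\sigma}+\frac1{2N^2}\int_g^z(y-g)\Sp G_y^2\,dy ,
\]
and the last term is at most $2z$ by \eqref{sums}. Also $\cE(v\sigma)=\frac12v^2\ip\sigma{\Pi\sigma}$, and
$\E\ip\sigma{\Pi\sigma}\le3/(Nz)$ by \eqref{mu} and \eqref{sigma}. Averaging the resulting bound over
$\sigma$ gives
\begin{equation}\label{fup}
f-f_0\le v^2\Big(\frac1N+\frac g2+\frac{3g}{2Nz}\Big)+2z\le3\kappa g\lambda\Big(1+\frac1{Ng}\Big).
\end{equation}

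\subsection{Lower bound on the free energy}\label{lowerbound}

We write the field as a Gaussian plus a shift controlled by the entropy, in the spirit of the
variational method of Barashkov and Gubinelli \cite{BaG}. The tool is Talagrand's inequality
\cite{Tal}: any law $\mathbb P$ is that of $Y+D$, for some coupling in which $Y$ has law $\gamma_z$ and
\[
\tfrac12\,\E\ip D{(K+z)D}\le N^{-2}\Ent(\mathbb P|\gamma_z).
\]

Write $\gamma_g=\gamma'*\gamma_z$, where $\gamma'$ is the centered Gaussian with covariance
$N^{-2}(G_g-G_z)$. Give a pair $(A_0,Y_0)$ the law $Z^{-1}e^{-N^2\tr V(A_0+Y_0)}d\gamma'(A_0)\,d\gamma_z(Y_0)$.
Then $M=A_0+Y_0$ is the interacting field, and $f$ equals $\E\tr V(M)$ plus $N^{-2}$ times the entropy
of the pair relative to $\gamma'\otimes\gamma_z$. By the chain rule, this entropy is at least the mean
relative entropy of the conditional law of $Y_0$ given $A_0$. We apply Talagrand's inequality to this
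conditional law, using the triangular coupling of \cite{Tal}, which is measurable in $A_0$. The result is
\begin{equation}\label{Tal}
M=A_0+Y+D,\qquad f\ge\E\tr V(M)+\tfrac12\,\E\ip D{(K+z)D},
\end{equation}
where $Y$ has law $\gamma_z$ and is independent of $A_0$.

Let $R=\sqrt{10\lambda}$. Define $A$ by moving each eigenvalue of $A_0$ to the nearest point of $[-R,R]$,
and put
\[
\Xi=A_0-A,\qquad B=A+Y,\qquad X=\Xi+D,\qquad\text{so that}\quad M=B+X .
\]
With $J=BX+XB$ we have $\|J\|^2\le4\tr B^2X^2$, and so
\begin{align*}
\tr(B+X)^4-\tr B^4-4\tr B^3X&=\|J\|^2+2\tr B^2X^2+2\ip J{X^2}+\tr X^4\\
&\ge\tfrac32\|J\|^2+2\ip J{X^2}+\tr X^4\ \ge\ \tfrac13\tr X^4 .
\end{align*}
Together with $|r-g|\le g\lambda$ this gives
\begin{equation}\label{expand}
\tr V(M)\ge\tr V(B)+\ip{V'(B)}{\Xi+D}+\frac g{12}\tr X^4-g\lambda\big(\|\Xi\|^2+\|D\|^2\big).
\end{equation}
Wick ordering with respect to $Y$ puts the force in the form
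\begin{equation}\label{Wick}
\begin{split}
g^{-1}V'(B)={}&(A^3-bA+\Pi A)+(A^2Y+AYA+YA^2-bY+\Pi Y)\\
&+{:}\,AY^2+YAY+Y^2A\,{:}+{:}\,Y^3\,{:}\ .
\end{split}
\end{equation}
We estimate its pairings with $\Xi$ and with $D$ in turn.

Only the first bracket of \eqref{Wick} contributes to $\E\ip{V'(B)}\Xi$. We have $A=\pm R$ on the
subspaces where $\pm\Xi>0$, and $\|\Pi A\|_\op\le tR$ by \eqref{Pi}. Since $b+t\le\lambda$,
\[
\E\ip{V'(B)}\Xi\ge g(R^3-bR-tR)\,\E\tr|\Xi|\ge\tfrac12gR^3\,\E\tr|\Xi| .
\]
Let $x_i$ and $\xi_i$ be the ordered eigenvalues of $X$ and $\Xi$. For each $i$,
\[
\frac g2R^3|\xi_i|+\frac g{12}x_i^4+\frac z8(x_i-\xi_i)^2\ge2g\lambda\,\xi_i^2 .
\]
Indeed, if $|x_i|\ge|\xi_i|/2$, this follows from the arithmetic-geometric mean inequality in the form
$\frac12R^3|\xi|+\frac1{192}\xi^4\ge\frac15R^2\xi^2$. Otherwise the last term on the left is at least
$z\xi_i^2/32$, which suffices as $\kappa\ge64$. Summing over $i$ and using the Hoffman--Wielandt
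inequality for $D=X-\Xi$, we obtain
\begin{equation}\label{outliers}
\E\Big[\ip{V'(B)}\Xi+\frac g{12}\tr X^4+\frac z8\|D\|^2\Big]\ge2g\lambda\,\E\|\Xi\|^2 .
\end{equation}

For the pairing with $D$, put $\|H\|_*^2=\ip H{G_zH}\le\|H\|^2/z$. Then
\begin{equation}\label{CS}
\ip{V'(B)}D\ge-\tfrac18\ip D{(K+z)D}-2\|V'(B)\|_*^2 .
\end{equation}
We bound each term of \eqref{Wick} in this norm. Since $A^3-bA=A(A^2-v^2)+(v^2-b)A$ and
$\|\Pi A\|^2\le t\ip A{\Pi A}$, the bounds \eqref{sizes} give
\[
\|A^3-bA+\Pi A\|_*^2\le C\lambda\,\cE(A)/z .
\]
Next, $\E\|\Pi Y\|_*^2=N^{-2}\Sp(\Pi G_z\Pi G_z)\le4t^2/z$ by \eqref{sums}.

Every other term is a Wick-ordered monomial ${:}H_0YH_1\cdots YH_k{:}$ with $1\le k\le3$ and
$\prod_i\|H_i\|_\op\le C\lambda$. Its mean square norm is at most $k!$ times that of
$W=H_0Y_1H_1\cdots Y_kH_k$, where the $Y_i$ are independent copies of $Y$, because symmetrizing a Wiener
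chaos kernel does not increase its norm. Let $\Theta_i$ be the map $H\mapsto H_i^\dagger HH_i$.
Using both formulas in \eqref{mu}, then H\"older's inequality and \eqref{Schatten}, we find
\begin{align*}
\E\|W\|_*^2&=\int\ip u{\E\,W^\dagger uW}\,d\mu(u)=\Sp(\Theta_k\Pi\cdots\Theta_1\Pi\,\Theta_0\Pi)\\
&\le\Sp\Pi^{k+1}\prod_i\|H_i\|_\op^2\le C\lambda^2/z .
\end{align*}
Collecting terms and recalling that $z=\kappa g\lambda$, we have
\begin{equation}\label{force}
2\,\E_Y\|V'(B)\|_*^2\le\frac{C_0}\kappa\,g\,\big(\cE(A)+\lambda\big),
\end{equation}
with $C_0$ independent of $\kappa$. We fix $\kappa=\max(64,2C_0)$.

Now insert \eqref{expand} in \eqref{Tal}, and use \eqref{energy}, \eqref{outliers}, \eqref{CS} and
\eqref{force}. The coefficient left for $\|\Xi\|^2$ is $g\lambda$. That of $\|D\|^2$ is at least
$(\frac12-\frac18-\frac18)z-g\lambda\ge g\lambda$. Therefore
\begin{equation}\label{flow}
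f-f_0\ge-\frac{g\lambda}2+\E\Big[\frac g2\,\cE(A)+g\lambda\big(\|\Xi\|^2+\|D\|^2\big)\Big].
\end{equation}
Comparison of \eqref{flow} with \eqref{fup} proves \eqref{structure}.

\subsection{Eigenvalue distribution and critical line}

Consider a sequence of parameters with
\begin{equation}\label{regime}
N\to\infty,\qquad g\to0,\qquad r\to0,\qquad r\le0,\qquad\inf Ng>0 .
\end{equation}
No upper bound on $N$ is imposed, so this covers the case where $N\to\infty$ is taken first.
Constants may now depend on $\inf Ng$. We have $z\to0$ and $N^2g\to\infty$. By \eqref{sums},
$t\sim\ln(1/z)\to\infty$, and $Nzt\to\infty$ as well. From \eqref{structure} and \eqref{Pi},
\begin{equation}\label{conseq}
\E\|A^2-v^2\|^2\le C\lambda,\qquad t\,\E(\tr A)^2\le\E\ip A{\Pi A}\le C\lambda,\qquad\E\|X\|^2\le C .
\end{equation}
As $\E(\tr Y)^2=1/(N^2z)$ and $t\le2\lambda$, it follows that
\begin{equation}\label{magnet}
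\E(\tr M)^2\le C\lambda/t .
\end{equation}

Suppose first that $|r|/(g\tau)\to\alpha<\infty$. Then $\lambda=O(\tau)$, $t/\tau\to1$, and
$v^2/t\to a^2=\max(\alpha-2,0)$. The matrix $\hat A=A/\sqrt t$ has bounded operator norm.
By \eqref{conseq}, the quantities $\|\hat A^2-a^2\|$, $\tr\hat A$ and $\ip{\hat A}{\hat\Pi\hat A}$ all tend to
zero in probability. The first two limits show that $\rho_{\hat A}\to\frac12(\delta_a+\delta_{-a})$.
The first also gives
\[
(\omega-\hat A)^{-1}=\frac{\omega+\hat A}{\omega^2-a^2}+o(1)\quad\text{in }\|\cdot\|,
\]
so that the other two imply \eqref{homog}. By \eqref{free}, the spectrum of $\hat A+\hat Y$ converges to
$\rho_\alpha$. Adding $X/\sqrt t$, whose norm tends to zero, does not change the limit.

Suppose next that $|r|/(g\tau)\to\infty$. Then $\lambda\sim v^2\sim|r|/g$ and $t=o(\lambda)$, so
$\|M-A\|/\sqrt\lambda\to0$ in probability. By \eqref{conseq}, $\|A^2/\lambda-1\|$ and $\tr A/\sqrt\lambda$ also
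tend to zero. The spectrum of $M/\sqrt\lambda$ thus converges to $\frac12(\delta_1+\delta_{-1})$.

Every sequence \eqref{regime} has a subsequence of one of these two kinds, and each limit is symmetric
with positive variance. This proves the following.

\begin{theorem}\label{thm2}
Assume \eqref{regime}.
\begin{itemize}
\item[(a)] If $|r|/(g\ln\frac1g)\to\alpha<\infty$, the eigenvalue distribution of $M/\sqrt{\ln(1/g)}$
converges in $W_2$, in probability, to the law $\rho_\alpha$ of \eqref{rhoalpha}.
\item[(b)] If $|r|/(g\ln\frac1g)\to\infty$, that of $M\sqrt{g/|r|}$ converges in the same sense to
$\frac12(\delta_1+\delta_{-1})$.
\item[(c)] In all cases $(\tr M)^2/\tr M^2\to0$ in probability.
\end{itemize}
\end{theorem}

The law $\rho_\alpha$ is familiar from the GUE with an external source \cite{Pas,BH}. Its Cauchy
transform solves
\begin{equation}
m=\frac{w-m}{(w-m)^2-a^2},
\end{equation}
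and its support is one interval for $a\le1$ and two intervals for $a>1$. Thus $\rho_\alpha$ is a
semicircle for $\alpha\le2$. For $2\le\alpha\le3$ it has one cut, with density $\sqrt{3-\alpha}/\pi$ at the
origin. For $\alpha>3$ it has two cuts. The limiting distribution therefore splits at
\begin{equation}\label{new}
r\sim-3g\ln\frac1g\qquad(g\to0).
\end{equation}
The line \eqref{old} falls under case (b). On that line the eigenvalues already form two peaks whose
width is negligible compared with their separation.

\subsection{Comparison with numerical results}

The simulations of \cite{KO} use the action
$\Tr(\varphi[L_a,[L_a,\varphi]]+\tilde bN^{3/2}\varphi^2+\tilde cN^2\varphi^4)$.
Setting $M=\sqrt{2N}\varphi$ gives
\begin{equation}
r=\tilde b/\sqrt N,\qquad g=\tilde c/N .
\end{equation}
For $N=64$ they fit the boundary between the disordered and the two-cut phase by
$|\tilde b|=0.015(2)+2.44(4)\,\tilde c$. At $\tilde c=0.05$ this gives $|\tilde b|\approx0.14$.
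At the same point \eqref{old} gives $0.56$, while \eqref{new} gives $0.13$. We do not control the
corrections to the leading logarithm, so the closeness of this agreement may be partly accidental.
It does indicate the origin of the discrepancy in $|r|$ noted in \cite{KO,ST2}.

The limit $N\to\infty$ at fixed $\tilde b<0$ and $\tilde c>0$ satisfies \eqref{regime} and falls under
Theorem~\ref{thm2}(b). At every such point, then, the two wells end up equally filled, and no region
of uniform order survives in these variables. The possibility of a triple point at the origin was
raised in \cite{KO}, but was disfavored by their extrapolation. Our bound \eqref{magnet} on
$\E(\tr M)^2/\lambda$ decays only like $1/\ln N$ in this scaling, so it does not conflict with the
observation of uniform order at $N\le127$.

\subsection{Absence of the one-well phase}

We now fix any real $r$ and any $g>0$, and let constants depend on them. Let
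$\phi(n)=\langle n|M|n\rangle$ be the value of the field at the point $n$. The idea is that reversing this
one value costs almost no kinetic energy, so in equilibrium it cannot lower the potential energy.

Define an operator $\cB$ on hermitian matrices by $\ip M{\cB M}=\int\phi(n)^2dn$. We have $0\le\cB\le1$ by
\eqref{coherent}, and $\Sp\cB=N$. Since $\cB$ commutes with rotations, it commutes with $K$, and
$\cB K\ge0$.

The map $M\mapsto M'=M-2\phi(n)P_n$ is an orthogonal reflection. It preserves $dM$ and $\tr M^2$, and so
$\E\,e^{-N^2(S(M')-S(M))}=1$ for each $n$. In block form with respect to $|n\rangle$, the only term of
$\Tr M^4$ that is odd in the entry $\phi=\phi(n)$ is $4\phi\langle n|M(M-\phi)^2|n\rangle$.
Also $\Tr P_nK(P_n)=2j/N^2$. Hence
\[
N^2\big(S(M')-S(M)\big)=-2N\phi\Tr P_nK(M)+\frac{4j}N\phi^2-2gN\phi\,\langle n|M(M-\phi)^2|n\rangle .
\]
After averaging over $n$, the first term is $-2N\ip M{\cB KM}\le0$ and the second is at most
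$2\tr M^2$. Jensen's inequality in $n$ gives, for every $N$,
\begin{equation}\label{flip}
\E\,e^{2gNI(M)-2\tr M^2}\le1,\qquad I(M)=\int\phi(n)\,\langle n|M(M-\phi(n))^2|n\rangle\,dn .
\end{equation}
To pass to the limit we need a moment bound and a lower bound on the local fluctuations.

Integration by parts along the vector field $M^3$ gives
\[
\E\big[\ip{M^3}{KM}+r\tr M^4+g\tr M^6\big]=\E\big[2\tr M^2+(\tr M)^2\big].
\]
In an eigenbasis of $M$, with eigenvalues $x_i$,
\[
\ip{M^3}{KM}=N^{-3}\sum_{a,i,k}|(L_a)_{ik}|^2(x_i^3-x_k^3)(x_i-x_k)\ge0 .
\]
H\"older's inequality then gives $\E\tr M^6\le C$. In particular, \eqref{flip} implies that
$\max(I(M),0)\to0$ in probability.

Next, the law of $M$ has density at most $e^{CN^2}$ with respect to the GUE. Indeed $S-\frac12\|M\|^2$ is
bounded below, and its GUE mean is bounded above, which bounds the normalization by Jensen's
inequality. At most $2N$ eigenvalues of $\cB$ exceed $\frac12$. If $\ip M{(1-\cB)M}\le\eta$, the component of
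$M$ in a fixed subspace of dimension at least $N^2-2N$ therefore has squared norm at most $2\eta$.
By the chi-square lower tail bound, this event has GUE probability at most $(4e\eta)^{N^2/4}$ when
$N\ge4$ and $4e\eta<1$. For a small enough fixed $\eta>0$ we conclude that
\begin{equation}\label{variance}
\ip M{(1-\cB)M}\ge\eta\quad\text{with probability tending to one.}
\end{equation}

Given $M$, draw $n$ uniformly and then draw $x$ from the spectral measure of $M$ in the state
$|n\rangle$. Let $\pi_M$ be the joint law of $(\phi,x)$, where $\phi=\phi(n)$. Its $x$-marginal is $\rho_M$,
and the conditional mean of $x$ given $\phi$ is $\phi$. Moreover
\[
\int\phi\,x(x-\phi)^2d\pi_M=I(M),\qquad\int(x-\phi)^2d\pi_M=\ip M{(1-\cB)M}.
\]
By the sixth moment bound, the random measures $\pi_M$ are tight in the Wasserstein topology of order
four. Both integrals are continuous in this topology, and the condition on the conditional mean is
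closed. Any subsequential limit in law $\pi$ therefore satisfies, almost surely,
\[
\E_\pi[x\,|\,\phi]=\phi,\qquad\int\phi\,x(x-\phi)^2d\pi\le0,\qquad\int(x-\phi)^2d\pi\ge\eta .
\]
Suppose that such a $\pi$ were carried by $x\ge0$. Then $\phi\ge0$, so the integrand in the second
relation is nonnegative and must vanish. Where $\phi>0$ this leaves $x\in\{0,\phi\}$, and the first relation
forces $x=\phi$. Where $\phi=0$, the first relation forces $x=0$. Thus $x=\phi$ almost everywhere,
contradicting the third relation. The case $x\le0$ is the same with both signs reversed.
This proves our last result.

\begin{theorem}\label{thm3}
For fixed real $r$ and $g>0$, the eigenvalue distributions $\rho_M$ of the model \eqref{model} are tight
as $N\to\infty$. Every subsequential limit in law almost surely gives positive mass to both
$(0,\infty)$ and $(-\infty,0)$.
\end{theorem}

A solution of a truncated multitrace model with all its eigenvalues in one well thus never describes
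the large-$N$ equilibrium of \eqref{model} at fixed $r$ and $g$. By Theorem~\ref{thm2}, the imbalance
between the wells also disappears as $(r,g)$ approaches the origin with $r\le0$. Whether the two wells
are exactly equally filled at every fixed $r$ and $g$ remains open.

\begin{thebibliography}{99}

\bibitem{Mad} J. Madore, Class. Quant. Grav. {\bf 9} (1992) 69.

\bibitem{Pol} A.P. Polychronakos, Phys. Rev. {\bf D88} (2013) 065010 [arXiv:1306.6645].

\bibitem{OS} D. O'Connor and C. S\"amann, JHEP {\bf 0708} (2007) 066 [arXiv:0706.2493];
C. S\"amann, SIGMA {\bf 6} (2010) 050.

\bibitem{Sae} C. S\"amann, {\it Bootstrapping fuzzy scalar field theory}, arXiv:1412.6255.

\bibitem{Ste} H. Steinacker, JHEP {\bf 0503} (2005) 075 [hep-th/0501174].

\bibitem{NPT} V.P. Nair, A.P. Polychronakos and J. Tekel, Phys. Rev. {\bf D85} (2012) 045021.

\bibitem{Tek} J. Tekel, {\it Asymmetric hermitian matrix models and fuzzy field theory},
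arXiv:1711.02008.

\bibitem{ST1} M. \v Subjakov\'a and J. Tekel, {\it Second moment fuzzy-field-theory-like matrix models},
arXiv:2002.02317.

\bibitem{ST2} M. \v Subjakov\'a and J. Tekel, {\it Beyond second-moment approximation in
fuzzy-field-theory-like matrix models}, arXiv:2109.03363.

\bibitem{GMO} X. Martin, JHEP {\bf 0404} (2004) 077; F. Garc\'ia Flores, X. Martin and D. O'Connor,
Int. J. Mod. Phys. {\bf A24} (2009) 3917.

\bibitem{KO} S. Kov\'a\v cik and D. O'Connor, {\it Triple point of a scalar field theory on a fuzzy sphere},
arXiv:1805.08111.

\bibitem{CMS} C.S. Chu, J. Madore and H. Steinacker, JHEP {\bf 0108} (2001) 038.

\bibitem{StT} H.C. Steinacker and J. Tekel, {\it String modes, propagators and loops on fuzzy spaces},
arXiv:2203.02376.

\bibitem{Pas} L.A. Pastur, Theor. Math. Phys. {\bf 10} (1972) 67;
P. Biane, Indiana Univ. Math. J. {\bf 46} (1997) 705.

\bibitem{Voi} D. Voiculescu, Commun. Math. Phys. {\bf 155} (1993) 71; Invent. Math. {\bf 118} (1994) 411.

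\bibitem{BG} G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields {\bf 108} (1997) 517;
F. Hiai and D. Petz, {\it The Semicircle Law, Free Random Variables and Entropy} (AMS, 2000), chapter 5.

\bibitem{BV} P. Biane and D. Voiculescu, Geom. Funct. Anal. {\bf 11} (2001) 1125.

\bibitem{GS} S.S. Gubser and S.L. Sondhi, Nucl. Phys. {\bf B605} (2001) 395.

\bibitem{GHS} R. Gopakumar, M. Headrick and M. Spradlin, Commun. Math. Phys. {\bf 233} (2003) 355.

\bibitem{HKPV} J.B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, Probab. Surveys {\bf 3} (2006) 206.

\bibitem{BaG} N. Barashkov and M. Gubinelli, Duke Math. J. {\bf 169} (2020) 3339.

\bibitem{Tal} M. Talagrand, Geom. Funct. Anal. {\bf 6} (1996) 587.

\bibitem{BH} E. Br\'ezin and S. Hikami, Phys. Rev. {\bf E57} (1998) 4140.

\end{thebibliography}
\end{document}
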